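\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{aspt}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\Risk}{\mathfrak{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{The Price of Privacy in Convex Learning for Every Hessian Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case cost of differential privacy in convex learning grows polynomially with the number of parameters. Yet very large models are fine-tuned privately with little loss of accuracy, which is often attributed to the fast decay of their Hessian spectra. We determine the minimax excess risk for every bound $a_1\ge a_2\ge\cdots$ on the Hessian eigenvalues of the population risk, up to universal constants in the usual range of privacy parameters. Under approximate, pure and local privacy alike, it is the minimum over $k$ of the classical $k$-dimensional rate plus $R^2k^{-1}\sum_{j>k}a_j$, where $R$ bounds the norm of the comparator. The eigenvectors may be unknown and may change from point to point, and individual losses need not be smooth. In particular, dimension independent private learning is possible exactly when the spectrum has a summable tail, even under pure privacy. One pass of a noisy stochastic gradient or proximal method attains the approximate and local rates. The pure rate follows from an oblivious dimension reduction theorem for general convex losses. Applications include logistic regression, quantile regression and log-linear models with arbitrarily many labels.
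\end{abstract}

\section{Introduction}

Differential privacy (DP) is the standard way to limit what a trained model reveals about one record \citep{DMNS06}. Its worst-case cost in convex learning is well understood. With $n$ samples and $p$ parameters, privacy adds an error of order $\sqrt{p\log(1/\delta)}/(n\varepsilon)$ under $(\varepsilon,\delta)$-DP, $p/(n\varepsilon)$ under pure $\varepsilon$-DP, and $\sqrt{p/n}/\varepsilon$ under local privacy \citep{BST14,BFTT19,ALD21,DJW13}. All three bounds are vacuous for sufficiently large models.

Practice is more favorable. Large pretrained models can be fine-tuned privately with good accuracy \citep{Yu22}. This led \citet{Li22} to ask when private learning does not suffer in high dimensions. One proposed explanation is that the risk is nearly flat in most directions, so that most of the privacy noise is harmless \citep{MMZ22,DPZero}. For general convex losses, the known results of this kind are upper bounds under approximate privacy that use the trace of the Hessian. They leave open what the optimal error is for a given spectrum, whether the learner needs to know the curved directions, and whether pure privacy can also avoid the dimension. This paper answers these three questions.

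Our setup is as follows. We observe i.i.d.\ records $z_1,\ldots,z_n$ from an unknown law $P$. For every $z$, the loss $f(\cdot,z)$ is convex and $G$-Lipschitz on $\reals^p$. Subtracting a constant, we take $f(0,z)=0$. The population risk and the best model of norm at most $R$ are
\[
F(w)=\E_{z\sim P}f(w,z),\qquad w^*\in\argmin_{\|w\|\le R}F(w).
\]
The learner may return any $w\in\reals^p$, and its excess risk is
\begin{equation}\label{eq:excess}
\calE(w)=\big(F(w)-F(w^*)\big)_+ .
\end{equation}
If $F$ has a global minimizer of norm at most $R$, this is the usual excess risk of unconstrained learning. It is essential that the output is unconstrained. Otherwise linear losses, which have no curvature, already force a polynomial dependence on $p$ \citep{BST14}.

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Prob(\mathcal A(Z)\in E)\le e^\varepsilon\Prob(\mathcal A(Z')\in E)+\delta$ for all events $E$ and all data sets $Z,Z'$ that differ in one record. We call this the central model. Pure privacy is the case $\delta=0$. In the local model, each record is accessed once, through an $(\varepsilon,0)$-DP randomizer that may depend on public randomness and on earlier messages. Throughout, $n\ge3$ and $0<\varepsilon\le1$. The symbols $\lesssim$ and $\asymp$ hide universal constants unless we say otherwise.

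\subsection{Main results and paper organization}

Suppose that at every $w$ the $j$-th largest eigenvalue of $\nabla^2F(w)$ is at most $a_j$. Write the classical price of privacy in dimension $k$ as
\begin{equation}\label{eq:price}
\Psi(k)=\frac{\min\{k,\sqrt{k\log(1/\delta)}\}}{n\varepsilon}\quad\text{(central)},
\qquad
\Psi(k)=\frac{\sqrt k}{\varepsilon\sqrt n}\quad\text{(local)},
\end{equation}
with $\log(1/0)=\infty$. Our main result is that the minimax excess risk has the order of
\begin{equation}\label{eq:rate}
\mathcal R=\min\Big\{GR,\ \ \frac{GR}{\sqrt n}+\min_{k\ge1}\Big[GR\,\Psi(k)+\frac{R^2}{k}\sum_{j>k}a_j\Big]\Big\}.
\end{equation}
This holds for every dimension and every spectrum. In the central model we assume $\delta\le n^{-2}$ and $\varepsilon\ge(\log n)/\sqrt n$. For smaller $\varepsilon$, our upper bound has an extra term $GR(\log n)/(n\varepsilon)$ that we do not match.

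Section \ref{sec:upper} contains the upper bounds. Theorems \ref{thm:approx} and \ref{thm:local} treat approximate and local privacy with one-pass algorithms. Theorem \ref{thm:reduce} reduces the problem to an ordinary Lipschitz convex problem in $O(k+\log n)$ dimensions, and Corollary \ref{cor:pure} deduces the bound for pure privacy.

Section \ref{sec:minimax} gives the matching lower bound (Theorem \ref{thm:minimax}). It then identifies the spectra that allow dimension independent learning and evaluates \eqref{eq:rate} for common decay profiles.

Section \ref{sec:models} applies the upper bounds to statistical models. All proofs are in the appendices.

\subsection{Related works}

Dimension independent private learning was first established for generalized linear models \citep{JT14,SSTT21}, for which \citet{ABGMU22} obtained nearly tight rates in terms of norms and rank. For linear regression, the effect of the covariance spectrum on noisy gradient methods is studied by \citet{CC24} and \citet{BSM25}. For general convex losses, \citet{KRRT21} and \citet{Li22} assume that gradients lie close to a fixed low dimensional subspace. The closest work is \citet{MMZ22}. For smooth losses with a bounded Hessian trace, they obtain error $\widetilde O(n^{-1/2})$ under approximate privacy with $\varepsilon$ of order $n^{-1/4}$. Our results go further in the following respects.
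\begin{enumerate}[1)]
\item Faster rates: Consider logistic regression with covariance eigenvalues $j^{-\gamma}$, $\gamma>1$. A trace bound gives a privacy cost of $(n\varepsilon)^{-2/3}$, up to logarithms. The bound of \citet{Li22}, with gradient tails $k^{-\gamma/2}$, gives the exponent $\gamma/(\gamma+1)$. We obtain $2\gamma/(2\gamma+1)$, which exceeds both.
\item Optimality: Our lower bound holds for every spectrum and includes the dependence on $\delta$. It shows, for instance, that the level $\varepsilon\approx n^{-1/4}$ cannot be improved under a trace bound alone.
\item Pure and local privacy: Dimension independent guarantees under pure privacy are known for large-margin classification \citep{BMS22}. To our knowledge, ours are the first such guarantees under a curvature condition for general convex losses, in either the pure or the local model.
\item Weaker assumptions: We restrict only the eigenvalues of the population Hessian. No fixed subspace, dominating matrix or public data is needed.
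\end{enumerate}

The proofs use several known techniques. \citet{CLT20} bound the error of ridge-regularized SGD for a dense target by the truncated spectrum $\sum_j\min\{\lambda,a_j\}$ of a fixed matrix that dominates the Hessian. Lemma \ref{lem:noise} applies this truncation to Gaussian noise and removes the fixed matrix. The Moreau envelope was used as a potential for stochastic methods by \citet{DD19}, and the benefit of decaying steps for the last iterate is known \citep{ZG23}. Our privacy analysis for approximate DP is amplification by iteration \citep{FMTT18,FKT20}, with a noise schedule also used by \citet{BSM25}. The local randomizer is a Gaussian version of that of \citet{DJW13}.

Random projection is a standard tool for private linear prediction \citep{ABGMU22,BMS22}, where it only has to preserve inner products. Theorem \ref{thm:reduce} has no such structure available. It relies on Gordon's inequality, which \citet{LFBG22} applied to non-private training in random subspaces. Our central lower bound combines fingerprinting \citep{BUV14}, in a Bayesian form similar to \citet{Nar23}, with the group privacy argument of \citet{SU16}.

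\section{Excess Risk Bounds}\label{sec:upper}

\subsection{Preliminaries: spectral tails and the Moreau envelope}

The upper bounds use the spectrum through two numbers.

\begin{aspt}\label{aspt:tail}
The risk $F$ is twice continuously differentiable. There are an integer $k\ge1$ and a number $\tau<\infty$ such that, at every $w$, the eigenvalues of $\nabla^2F(w)$ other than the $k$ largest sum to at most $\tau$.
\end{aspt}

The $k$ largest eigenvalues are unrestricted. One can always take $k=p$ and $\tau=0$. A pointwise bound $\tr\nabla^2F\le\tau$ allows every $k$.

\begin{defn}
For a convex function $H$ and $s>0$, the Moreau envelope is
\[
H_s(w)=\min_u\Big\{H(u)+\frac{\|u-w\|^2}{2s}\Big\}.
\]
The minimizer is called the proximal point of $w$.
\end{defn}

The function $\calE$ in \eqref{eq:excess} is convex and $G$-Lipschitz. We use $\calE_s(w)$ to measure the quality of an iterate $w$ when the remaining stepsizes sum to about $s$. The basic estimate, proved in Lemma \ref{lem:noise}, is
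\begin{equation}\label{eq:noise}
\E\,\calE_s(w+\sigma\xi)\le\calE_s(w)+\sigma^2\Big(\frac ks+\frac\tau2\Big),\qquad \xi\sim\mathcal N(0,I_p).
\end{equation}
An analysis based on the distance to $w^*$ would charge $\sigma^2p/(2s)$ for the same noise.

\subsection{Excess risk bound under approximate privacy}

Fix $\lambda>0$ and $0<\delta\le1/e$. Set $\mu=\varepsilon/(2\sqrt{\log(1/\delta)})$ and
\begin{equation}\label{eq:steps}
\eta_t=\frac{(n+1-t)^2}{\lambda n^3},\qquad \sigma_t^2=\frac{4G^2}{\mu^2}(\eta_t^2-\eta_{t+1}^2).
\end{equation}
With independent $\xi_t\sim\mathcal N(0,I_p)$, start from $w_1=0$ and iterate for $t=1,\ldots,n$:
\begin{equation}\label{eq:sgd}
w_{t+1}=T_t(w_t)+\sigma_t\xi_t,\qquad
T_t(w)=\argmin_u\Big\{f(u,z_t)+\frac{\|u-w\|^2}{2\eta_t}\Big\}.
\end{equation}
If every loss has a $\beta$-Lipschitz gradient with $\beta\le2\lambda n$, one may instead take the gradient step $T_t(w)=w-\eta_t\nabla f(w,z_t)$. Only the last iterate is released.

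\begin{thm}\label{thm:approx}
With either choice of $T_t$, the output $w_{n+1}$ is $(\varepsilon,\delta)$-DP. Under Assumption \ref{aspt:tail},
\begin{equation}\label{eq:approx}
\E\,\calE(w_{n+1})\le\lambda R^2+\frac{3G^2}{\lambda n}+\frac{40G^2(k+\tau/\lambda)}{\lambda n^2\mu^2}.
\end{equation}
In particular, $\lambda=\max\big\{\frac GR\big(\frac1{\sqrt n}+\frac{\sqrt k}{n\mu}\big),\frac\tau k\big\}$ gives
\[
\E\,\calE(w_{n+1})\lesssim GR\Big(\frac1{\sqrt n}+\frac{\sqrt{k\log(1/\delta)}}{n\varepsilon}\Big)+\frac{R^2\tau}{k}.
\]
\end{thm}

The algorithm depends on the spectrum only through the scalar $\lambda$. With the stated choice, $n$ gradient evaluations suffice whenever $\beta\le2G\sqrt n/R$. Here and below, privacy holds whether or not Assumption \ref{aspt:tail} is true.

\subsection{Excess risk bound under local privacy}

We keep $w_1=0$ and the stepsizes \eqref{eq:steps}. The vectors $w_t$ and $\xi_t$ are now public. The holder of $z_t$ computes $g_t\in\partial f(w_t,z_t)$ and sends one random sign $b_t\in\{-1,1\}$. The mean of the sign and the update are
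\begin{equation}\label{eq:local}
\E[b_t\mid g_t,\xi_t]=\frac{\varepsilon\|g_t\|}{3G}\operatorname{sign}\langle g_t,\xi_t\rangle,
\qquad w_{t+1}=w_t-\eta_t\kappa b_t\xi_t,\qquad \kappa=\frac{3G}{\varepsilon}\sqrt{\frac\pi2}.
\end{equation}

\begin{thm}\label{thm:local}
The protocol \eqref{eq:local} is locally $\varepsilon$-private. Under Assumption \ref{aspt:tail},
\[
\E\,\calE(w_{n+1})\le\lambda R^2+\frac{80G^2(k+\tau/\lambda)}{\lambda n\varepsilon^2}.
\]
In particular, $\lambda=\max\big\{\frac{G\sqrt k}{R\varepsilon\sqrt n},\frac\tau k\big\}$ gives $\E\,\calE(w_{n+1})\lesssim GR\sqrt k/(\varepsilon\sqrt n)+R^2\tau/k$.
\end{thm}

\subsection{Dimension reduction and pure privacy}

The same approach does not give pure privacy. The standard pure mechanism for a vector of unit Euclidean sensitivity has variance of order $p/\varepsilon^2$ in \emph{each} direction, so even one curved direction is costly. We therefore reduce the dimension before looking at the data.

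Let $S\in\reals^{p\times m}$ have independent $\mathcal N(0,1/m)$ entries, and consider models $w=Su$. Two things could go wrong. The range of $S$ is nearly orthogonal to $w^*$ when $m\ll p$, so it might contain no good model. Also, $u\mapsto f(Su,z)$ can have Lipschitz constant of order $G\sqrt{p/m}$. To deal with the second problem, let $\calB=\{u\in\reals^m:\|u\|\le4R\}$ and define
\begin{equation}\label{eq:surrogate}
\tilde f(u,z)=\min_{v\in\calB}\big\{f(Sv,z)+20G\|u-v\|\big\},\qquad \tilde F(u)=\E_z\tilde f(u,z).
\end{equation}
For every $S$ and $z$, this loss is convex and $20G$-Lipschitz. The next theorem shows that the subspace and the modification of the loss together cost little.

\begin{thm}\label{thm:reduce}
Under Assumption \ref{aspt:tail}, let $m\ge48k$. There is a random variable $B(S)$ such that
\[
\calE(Su)\le\tilde F(u)-\min_{\calB}\tilde F+B(S)\quad\text{for all }u\in\calB,
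\qquad
\E B(S)\le\frac{23R^2\tau}{k}+20GRe^{-m/64}.
\]
\end{thm}

The reduction treats each record separately, and $S$ is independent of the data. So any learner that is private for all convex $20G$-Lipschitz losses on $\calB$ keeps its guarantee when it is run on $\tilde f$.

\begin{cor}[Corollary of Theorem \ref{thm:reduce}]\label{cor:pure}
There is an $(\varepsilon,0)$-DP algorithm whose output $\hat w$ satisfies, under Assumption \ref{aspt:tail},
\[
\E\,\calE(\hat w)\lesssim GR\Big(\frac1{\sqrt n}+\frac{k+\log n}{n\varepsilon}\Big)+\frac{R^2\tau}{k}.
\]
It solves $\lfloor\log_2n\rfloor$ ridge-regularized empirical problems for $\tilde f$ in dimension $O(k+\log n)$.
\end{cor}

\subsection{Statistical interpretation for quadratic risks}

To interpret the bounds, suppose that $\calE$ is a quadratic with eigenvalues $a_j$. Let $e_j$ be the coordinates of $w-w^*$ in its eigenbasis. Then
\[
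\calE_{1/\lambda}(w)=\frac12\sum_j\frac{\lambda a_j}{\lambda+a_j}e_j^2\le\frac12\sum_j\min\{\lambda,a_j\}e_j^2.
\]
Noise in a direction with $a_j>\lambda$ is mostly removed by later steps. Noise in a direction with $a_j<\lambda$ remains, but it is charged only $a_j$. The final model can thus be very far from $w^*$ and still predict well.

The three terms of \eqref{eq:approx} are the bias from a finite total stepsize, the sampling error, and the privacy error. In the last one, $k+\tau/\lambda$ takes the place of $p$. Its minimum over $k\ge0$, with $\tau=\sum_{j>k}a_j$, is the effective dimension $\sum_j\min\{1,a_j/\lambda\}$. The same quantity drives the lower bound.

\section{Minimax Rates for Every Spectrum}\label{sec:minimax}

\subsection{A matching lower bound}

Fix $\infty\ge a_1\ge\cdots\ge a_p\ge0$ and write $\tau_k=\sum_{j>k}a_j$, so that $\tau_k=0$ for $k\ge p$. Call $P$ admissible for $f$ if $F$ is twice continuously differentiable and the $j$-th largest eigenvalue of $\nabla^2F(w)$ is at most $a_j$ for all $j$ and $w$. The minimax risk is
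\[
\Risk=\sup_f\ \inf_{\mathcal A}\ \sup_{P\text{ admissible}}\E\,\calE\big(\mathcal A(z_1,\ldots,z_n)\big).
\]
Here $f$ ranges over convex $G$-Lipschitz losses, and $\mathcal A$ over the private algorithms of the model under study.

\begin{thm}\label{thm:minimax}
Let $\mathcal R$ be given by \eqref{eq:price} and \eqref{eq:rate}. For every $p$ and every spectrum, the following hold.
\begin{enumerate}[1)]
\item In the local model, $\Risk\asymp\mathcal R$.
\item In the central model with $0\le\delta\le n^{-2}$,
\[
\mathcal R\lesssim\Risk\lesssim\mathcal R+\frac{GR\log n}{n\varepsilon}.
\]
In particular, $\Risk\asymp\mathcal R$ when $\varepsilon\ge(\log n)/\sqrt n$.
\end{enumerate}
The lower bounds hold even if $\nabla^2f(w,z)\preceq\diag(a_1,\ldots,a_p)$ for all $w$ and $z$.
\end{thm}

By the last statement, knowing the eigenvectors improves the minimax risk by at most a constant factor. Taking all $a_j=\infty$ recovers the classical rates.

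\subsection{Dimension independent settings}

\begin{cor}[Corollary of Theorem \ref{thm:minimax}]\label{cor:iff}
Fix $G$, $R$, $\varepsilon$ and an infinite non-increasing sequence $(a_j)$, and use its first $p$ terms in dimension $p$. Consider either model of Theorem \ref{thm:minimax}. If $\sum_{j>k}a_j<\infty$ for some $k$, then $\sup_p\Risk\to0$ as $n\to\infty$. Otherwise $\sup_p\Risk\asymp GR$ for every $n$.
\end{cor}

The condition is the same for the three notions of privacy, but the rates differ.

\begin{prop}\label{prop:rates}
Let $G=R=1$, $(\log n)/\sqrt n\le\varepsilon\le1$, $\delta\le n^{-2}$ and $p\ge2n^2$.
\begin{enumerate}[1)]
\item Polynomial decay: if $a_j=j^{-\gamma}$ with $\gamma>1$, then, with constants depending on $\gamma$,
\begin{align*}
\Risk&\asymp\frac1{\sqrt n}+\min\bigg\{\Big(\frac1{n\varepsilon}\Big)^{\frac{\gamma}{\gamma+1}},\ \Big(\frac{\sqrt{\log(1/\delta)}}{n\varepsilon}\Big)^{\frac{2\gamma}{2\gamma+1}}\bigg\}&&\text{(central)},\\
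\Risk&\asymp(n\varepsilon^2)^{-\frac{\gamma}{2\gamma+1}}&&\text{(local)}.
\end{align*}
\item Bounded trace: if the only restriction is $\tr\nabla^2F(w)\le1$ for all $w$, the same formulas hold with $\gamma=1$.
\item Exponential decay: if $a_j=e^{-j}$, then $\Risk\asymp n^{-1/2}$ in the central model, and $\Risk\asymp\sqrt{\log(en\varepsilon^2)/(n\varepsilon^2)}$ in the local model.
\end{enumerate}
The upper bounds hold for every $p$.
\end{prop}

For example, with a bounded trace and constant $\varepsilon$, pure privacy allows the non-private rate $n^{-1/2}$ in every dimension.

\section{Private Learning in Overparameterized Models}\label{sec:models}

We now verify Assumption \ref{aspt:tail} in two families of models. These are applications of the upper bounds. The lower bound concerns the whole spectral class, and we do not claim it for each family.

\subsection{Logistic and quantile regression}

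Let $z=(x,y)$ with $\|x\|\le1$, and let $\Sigma=\E xx^T$. Take $f(w,z)=l(x^Tw,y)-l(0,y)$, where $l(\cdot,y)$ is convex and $1$-Lipschitz.

\begin{prop}\label{prop:glm}
Suppose that for every $x$ the function $t\mapsto\E[l(t,y)-l(0,y)\mid x]$ has a continuous second derivative bounded by $\beta$. Then $P$ is admissible with $G=1$ and $a_j=\beta\lambda_j(\Sigma)$. The hypothesis holds for the logistic loss with $\beta=1/4$. It holds for the quantile loss if $y$ has a continuous conditional density bounded by $\beta$.
\end{prop}

The quantile loss is not differentiable, so it matters here that curvature is restricted only at the population level. In both examples, the proximal step in \eqref{eq:sgd} is a one-dimensional problem along $x_t$.

\subsection{Log-linear models with many labels}

Let $y$ range over a finite set $\mathcal Y$, and let $\phi(x,y)\in\reals^p$ be features of norm at most one. The negative log-likelihood, shifted to vanish at zero, is
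\[
f(w,z)=\log\Big(\frac1{|\mathcal Y|}\sum_{y'\in\mathcal Y}e^{\langle w,\phi(x,y')\rangle}\Big)-\langle w,\phi(x,y)\rangle.
\]
This includes a softmax output layer and conditional random fields.

\begin{prop}\label{prop:softmax}
For every $P$, Assumption \ref{aspt:tail} holds with $G=2$, $\tau=1$ and any $k$. On the other hand, for each $p\ge2$ there is such a model in which every matrix $A$ with $\nabla^2F(w)\preceq A$ for all $w$ has $\tr A\ge p/4$.
\end{prop}

The upper bounds of Proposition \ref{prop:rates} with $\gamma=1$ therefore apply, with no dependence on $p$ or $|\mathcal Y|$. An analysis through the trace of one dominating matrix would not give this conclusion.

\section{Conclusions and Future Works}

We have determined how the Hessian spectrum governs the cost of privacy in convex learning. A private learner pays the classical price in $k$ dimensions, plus the spectral tail divided by $k$, for the best $k$. It does not need to find the curved directions, and it could not do better in the worst case if it knew them.

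Three questions remain. First, we do not know whether the additive $\log n$ in Corollary \ref{cor:pure} is necessary. It matters only when $\varepsilon<(\log n)/\sqrt n$. Second, our algorithms need one tuning parameter, $\lambda$ or $m$, that depends on the spectrum, and we have not studied how to choose it privately from data. Third, the pure algorithm is more expensive than the other two. It would be useful to attain its rate with $O(n)$ gradient evaluations.

\appendix

\section{Proofs of the Upper Bounds in Section \ref{sec:upper}}

\subsection{Preliminaries}

We use the following standard facts about a finite convex function $H$. The envelope $H_s$ is convex and differentiable. If $u$ is the proximal point of $w$, then $\nabla H_s(w)=(w-u)/s\in\partial H(u)$. The maps $w\mapsto u$ and $w\mapsto w-u$ are $1$-Lipschitz. If $H$ is $G$-Lipschitz, then $\|w-u\|\le sG$ and $H\le H_s+sG^2/2$.

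We also use Gaussian concentration: an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t\ge0$ with probability at most $e^{-t^2/(2L^2)}$.

\begin{lem}\label{lem:noise}
Under Assumption \ref{aspt:tail}, let $w\in\reals^p$, $s,\sigma>0$ and $\xi\sim\mathcal N(0,I_p)$.
\begin{enumerate}[1)]
\item If a convex function $H$ satisfies Assumption \ref{aspt:tail} in place of $F$, then
\[
\E H_s(w+\sigma\xi)\le H_s(w)+\frac{\sigma^2}2\Big(\frac ks+\tau\Big).
\]
\item Inequality \eqref{eq:noise} holds.
\item If $u$ is the proximal point in $\calE_s(w)$, then $F(w)-F(u)\ge\|w-u\|^2/s$.
\end{enumerate}
\end{lem}

\begin{proof}
Claim 1). The proximal point $u(x)$ solves $u+s\nabla H(u)=x$. By the inverse function theorem it is continuously differentiable, with Jacobian $(I+sK)^{-1}$, where $K=\nabla^2H(u(x))$. Hence $\nabla^2H_s(x)=K(I+sK)^{-1}$. This matrix is bounded, and
\[
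\tr\nabla^2H_s(x)\le\sum_j\min\{1/s,\lambda_j(K)\}\le k/s+\tau.
\]
Gaussian integration by parts gives $\frac{d}{dt}\E H_s(w+\sqrt t\,\xi)=\frac12\E\tr\nabla^2H_s(w+\sqrt t\,\xi)$. Integrate over $0<t<\sigma^2$.

Claim 2). Let $\varphi(x)=\nu\log(1+e^{x/\nu})$ and $H=\varphi(F-F(w^*))$. Then $H$ is convex, and
\[
\nabla^2H=\varphi'\,\nabla^2F+\varphi''\,\nabla F\nabla F^T,\qquad 0\le\varphi'\le1.
\]
By eigenvalue interlacing, $H$ satisfies Assumption \ref{aspt:tail} with $k+1\le2k$ in place of $k$. Apply claim 1) and let $\nu\to0$. Since $|H-\calE|\le\nu\log2$, the envelopes converge uniformly.

Claim 3). If $\calE(w)=0$, then $u=w$. Otherwise $F(w)-F(u)\ge\calE(w)-\calE(u)\ge\|w-u\|^2/s$, because $(w-u)/s\in\partial\calE(u)$.
\end{proof}

The next two lemmas are published results.

\begin{lem}[{\citealp[Theorem 22]{FMTT18}}]\label{lem:pabi}
Consider two processes of the form $w_{t+1}=T_t(w_t)+\sigma_t\xi_t$, $1\le t\le n$, with the same starting point and with $1$-Lipschitz maps. Suppose that their maps agree except at one index $t_0$, where they differ by at most $\Delta$ at every point. For any $c_{t_0},\ldots,c_n\ge0$ with sum $\Delta$, the R\'enyi divergence of order $q>1$ between the last iterates is at most $\frac q2\sum_{t\ge t_0}c_t^2/\sigma_t^2$.
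\end{lem}

\begin{lem}[\citealp{Gor88}; see \citealp{TOH15}]\label{lem:gordon}
Let $\Gamma\in\reals^{p\times m}$, $\xi\in\reals^p$ and $\xi'\in\reals^m$ have independent standard normal entries. For a nonempty $T\subset\reals^p$, a function $\psi:T\to\reals$ and $t\in\reals$,
\[
\Prob\Big(\sup_{g\in T}\{\psi(g)-\|\Gamma^Tg\|\}>t\Big)\le2\,\Prob\Big(\sup_{g\in T}\{\psi(g)+\langle\xi,g\rangle-\|\xi'\|\|g\|\}\ge t\Big).
\]
\end{lem}

For finite $T$, this is the Gaussian min-max theorem with the unit sphere of $\reals^m$ as the second index set. The general case follows by exhausting a countable dense subset of the graph of $\psi$.

\subsection{Proofs for the one-pass algorithms}

Write $h=1/(\lambda n^3)$ and $j=n+1-t$, so that $\eta_t=hj^2$. For $1\le t\le n+1$, define
\[
s_t=2h\Big(1+\sum_{i=1}^{j}i^2\Big).
\]
Then $s_t-s_{t+1}=2\eta_t$, $s_{n+1}=2h$ and $s_1\ge2/(3\lambda)$. We have $1+\sum_{i<j}i^2\ge j^3/5$ for $j\ge1$. This is checked directly for $j\le3$, and for $j\ge4$ it follows from $(j-1)(2j-1)\ge\frac{21}{16}j^2$. Consequently,
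\begin{equation}\label{eq:sums}
s_{t+1}\ge\frac{2hj^3}5,\qquad \sum_{t=1}^n\frac{\eta_t^2}{s_{t+1}}\le\frac5{2\lambda n},\qquad\sum_{t=1}^n\eta_t^2\le\frac1{\lambda^2n}.
\end{equation}
The potential is $\calE_{s_t}(w_t)$. Since $\calE(w^*)=0$ and $\calE$ is $G$-Lipschitz, its endpoints satisfy
\begin{equation}\label{eq:ends}
\calE_{s_1}(0)\le\frac{R^2}{2s_1}\le\lambda R^2,\qquad
\calE(w_{n+1})\le\calE_{s_{n+1}}(w_{n+1})+\frac{G^2}{\lambda n^3}.
\end{equation}
We write $\E_t$ for expectation conditional on $w_t$.

\begin{proof}[Proof of Theorem \ref{thm:approx}]
\textbf{Step 1:} privacy. Proximal maps are $1$-Lipschitz. So are gradient steps on convex $\beta$-smooth functions when $\eta_t\le2/\beta$, which holds because $\eta_t\le1/(\lambda n)$. In both cases $\|T_t(w)-w\|\le\eta_tG$. Changing $z_{t_0}$ therefore changes $T_{t_0}$ by at most $\Delta=2G\eta_{t_0}$.

By \eqref{eq:steps}, $\sum_{t\ge t_0}\sigma_t^2=\Delta^2/\mu^2$. Lemma \ref{lem:pabi}, with $c_t$ proportional to $\sigma_t^2$, bounds the R\'enyi divergence of every order $q$ by $q\mu^2/2$. This implies $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-DP \citep[Proposition 1.3]{BS16}. The first parameter is at most $\varepsilon/8+\varepsilon/\sqrt2\le\varepsilon$.

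\textbf{Step 2:} one iteration. Let $w^+=T_t(w_t)$. For every $u$,
\begin{equation}\label{eq:threepoint}
\|w^+-u\|^2\le\|w_t-u\|^2-2\eta_t\big(f(w_t,z_t)-f(u,z_t)\big)+\eta_t^2G^2.
\end{equation}
For the gradient step, expand the square and use convexity. For the proximal step, strong convexity of the subproblem gives
\[
\|w^+-u\|^2\le\|w_t-u\|^2-2\eta_t\big(f(w^+,z_t)-f(u,z_t)\big)-\|w^+-w_t\|^2.
\]
Then \eqref{eq:threepoint} follows from the Lipschitz bound and $2\eta_tGx-x^2\le\eta_t^2G^2$.

Take $u$ to be the proximal point in $\calE_{s_t}(w_t)$. It does not depend on $z_t$. Lemma \ref{lem:noise} claim 3) and $1-2\eta_t/s_t=s_{t+1}/s_t$ give
\[
\E_t\|w^+-u\|^2\le\frac{s_{t+1}}{s_t}\|w_t-u\|^2+\eta_t^2G^2.
\]
Use $u$ as a candidate in the minimum defining $\calE_{s_{t+1}}(w^+)$, and then apply \eqref{eq:noise} to the added noise. We obtain
\begin{equation}\label{eq:onestep}
\E_t\,\calE_{s_{t+1}}(w_{t+1})\le\calE_{s_t}(w_t)+\frac{\eta_t^2G^2}{2s_{t+1}}+\sigma_t^2\Big(\frac k{s_{t+1}}+\frac\tau2\Big).
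\end{equation}

\textbf{Step 3:} summation. Since $j^4-(j-1)^4\le4j^3$, we have $\sigma_t^2\le16G^2h^2j^3/\mu^2$. With \eqref{eq:sums},
\[
\sum_t\frac{\sigma_t^2}{s_{t+1}}\le\frac{40G^2}{\lambda n^2\mu^2},\qquad \sum_t\sigma_t^2=\frac{4G^2}{\lambda^2n^2\mu^2}.
\]
Summing \eqref{eq:onestep} and using \eqref{eq:sums} and \eqref{eq:ends} proves \eqref{eq:approx}. For the stated $\lambda$, we have $\tau/\lambda\le k$, and the right side of \eqref{eq:approx} is at most $81\lambda R^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
For any two records, the probabilities of a given sign have ratio at most $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon\le e^\varepsilon$. This proves privacy.

We have $\E[\xi\operatorname{sign}\langle g,\xi\rangle]=\sqrt{2/\pi}\,g/\|g\|$ for $g\ne0$, and $\E_tg_t\in\partial F(w_t)=\{\nabla F(w_t)\}$. Hence $\E_t[\kappa b_t\xi_t]=\nabla F(w_t)$.

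Put $s=s_{t+1}$, let $u$ be the proximal point in $\calE_s(w_t)$, and let $v=(w_t-u)/s$. The remainder $D(y)=\calE_s(w_t+y)-\calE_s(w_t)-\langle v,y\rangle$ is nonnegative. Since $b_t=\pm1$, inequality \eqref{eq:noise} gives
\[
\E_tD(-\eta_t\kappa b_t\xi_t)\le\E_t\big[D(\eta_t\kappa\xi_t)+D(-\eta_t\kappa\xi_t)\big]\le\eta_t^2\kappa^2(2k/s+\tau).
\]
By convexity and Lemma \ref{lem:noise} claim 3), $\langle v,\nabla F(w_t)\rangle\ge(F(w_t)-F(u))/s\ge\|v\|^2$. Also, $\calE$ lies above the affine function $\calE(u)+\langle v,\cdot-u\rangle$. Taking envelopes with parameter $s_t=s+2\eta_t$ yields
\[
\calE_{s_t}(w_t)\ge\calE(u)+(s-s_t/2)\|v\|^2=\calE_s(w_t)-\eta_t\|v\|^2.
\]
Combining these three estimates,
\[
\E_t\,\calE_{s_{t+1}}(w_{t+1})\le\calE_{s_t}(w_t)+\eta_t^2\kappa^2(2k/s_{t+1}+\tau).
\]
Sum over $t$, and use \eqref{eq:sums}, \eqref{eq:ends} and $\kappa^2\le15G^2/\varepsilon^2$. This proves the first bound. For the stated $\lambda$, it is at most $161\lambda R^2$.
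\end{proof}

\subsection{Proofs for dimension reduction and pure privacy}

\begin{proof}[Proof of Theorem \ref{thm:reduce}]
Put $r=4R$ and fix any $\lambda>\tau/k$. Define
\[
V=\min_{u\in\calB}\calE(Su),\qquad W_z=\max_{u\in\calB}\big\{f(Su,z)-\tilde f(u,z)\big\},\qquad B(S)=V+\E_zW_z.
\]
On $\calB$ we have $\tilde F(u)\le F(Su)\le\tilde F(u)+\E_zW_z$. In particular, $\min_\calB\tilde F\le F(w^*)+V$. So $F(Su)-F(w^*)\le\tilde F(u)-\min_\calB\tilde F+B(S)$. The right side is nonnegative, which gives the first assertion. It remains to bound $\E B(S)$.

\textbf{Step 1:} the subspace contains a good model. Write $S=\Gamma/\sqrt m$ and $\sigma=r/\sqrt m$, and let $\calE^*$ be the convex conjugate of $\calE$. By Fenchel duality,
\[
V=\sup_g\{-\calE^*(g)-\sigma\|\Gamma^Tg\|\}.
\]
Likewise,
\[
V':=\sup_g\{-\calE^*(g)+\sigma\langle\xi,g\rangle-\sigma\|\xi'\|\|g\|\}=\min_{\|v\|\le\sigma\|\xi'\|}\calE(\sigma\xi+v).
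\]
Both variables are nonnegative. Apply Lemma \ref{lem:gordon} to $\psi=-\calE^*/\sigma$ on the domain of $\calE^*$, and integrate over $t>0$. This gives $\E V\le2\E V'$.

Let $x=w^*+\sigma\xi$, and let $y$ be the proximal point in $\calE_{1/\lambda}(x)$. Since $\calE_{1/\lambda}(w^*)=0$, inequality \eqref{eq:noise} gives
\[
\E\Big[\calE(y)+\frac\lambda2\|x-y\|^2\Big]\le\frac32\sigma^2k\lambda.
\]
As $m\ge48k$, we get $\E\,\calE(y)\le\lambda R^2/2$ and $\E\|x-y\|\le\sigma\sqrt{3k}\le R$.

Now $\|y-\sigma\xi\|\le R+\|x-y\|$. Projecting $y$ onto the ball of radius $\sigma\|\xi'\|$ around $\sigma\xi$ shows that
\[
V'\le\calE(y)+GY_+,\qquad Y=R+\|x-y\|-\sigma\|\xi'\|.
\]
Since $\E\|\xi'\|\ge\sqrt{m-1}\ge\frac34\sqrt m$, we have $\E Y\le-R$. The variable $Y$ is a $\sqrt2\sigma$-Lipschitz function of $(\xi,\xi')$, so
\[
\E Y_+\le\int_0^\infty e^{-(R+t)^2/(4\sigma^2)}dt\le\sqrt\pi\,\sigma e^{-m/64}\le2Re^{-m/64}.
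\]
Therefore
\begin{equation}\label{eq:V}
\E V\le\lambda R^2+4GRe^{-m/64}.
\end{equation}

\textbf{Step 2:} we bound $W_z$ by a Gaussian average. Let $M_z=\max_{\|u\|\le2r}f(Su,z)$. Convexity and $f(0,z)=0$ give $f(Su,z)\ge-f(-Su,z)\ge-M_z$ on this ball. A convex function bounded by $M_z$ in absolute value on the ball of radius $2r$ is $(2M_z/r)$-Lipschitz on $\calB$. By \eqref{eq:surrogate},
\begin{equation}\label{eq:W}
W_z\le2r\,(2M_z/r-20G)_+=4(M_z-10Gr)_+.
\end{equation}

The unit sphere of $\reals^m$ has a $\frac12$-net of at most $5^m$ points, whose convex hull contains the ball of radius $\frac12$. So $M_z\le\max_if(Su_i,z)$ for at most $5^m$ fixed points $u_i$ of norm $4r$. Each $Su_i$ has the law of $\bar\sigma\xi$, where $\bar\sigma=4r/\sqrt m$. Put $A_z=\E_\xi f(\bar\sigma\xi,z)$. Concentration and a union bound give, for $t\ge0$,
\[
\Prob_S(M_z>A_z+8Gr+t)\le5^me^{-2m}e^{-t^2/(2G^2\bar\sigma^2)}.
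\]
Integrating over $t$, we find
\begin{equation}\label{eq:M}
\E_S(M_z-A_z-8Gr)_+\le Gre^{-m/3}.
\end{equation}

\textbf{Step 3:} we bound $A_z$ using the curvature of $F$ alone. Choose $g_z\in\partial f(0,z)$ measurably, so that $\E_zg_z=\nabla F(0)$. The functions $D_z(y)=f(y,z)-\langle g_z,y\rangle$ are nonnegative and $2G$-Lipschitz. Their mean $D$ vanishes at zero and has the same Hessian as $F$.

Let $y'$ be the proximal point in $D_{1/\lambda}(\bar\sigma\xi)$. It does not depend on $z$. By Lemma \ref{lem:noise} claim 1),
\[
\E\Big[D(y')+\frac\lambda2\|y'-\bar\sigma\xi\|^2\Big]\le\bar\sigma^2k\lambda\le\frac{\lambda r^2}3.
\]
In particular, $\E\|y'-\bar\sigma\xi\|\le r$. Hence $A_z=\E_\xi D_z(\bar\sigma\xi)\le\E_\xi D_z(y')+2Gr$. Because $D_z\ge0$,
\begin{equation}\label{eq:A}
\E_z(A_z-2Gr)_+\le\E D(y')\le\lambda r^2/3.
\end{equation}

\textbf{Step 4:} conclusion. By \eqref{eq:W}, \eqref{eq:M} and \eqref{eq:A},
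\[
\E_S\E_zW_z\le\frac{64}3\lambda R^2+16GRe^{-m/3}.
\]
Add \eqref{eq:V} and let $\lambda$ decrease to $\tau/k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pure}]
Take $m=48k+\lceil32\log n\rceil$, so that $e^{-m/64}\le n^{-1/2}$. Put $L=20G$ and $r=4R$. By Theorem \ref{thm:reduce}, it suffices to find, for every fixed $S$, an $(\varepsilon,0)$-DP point $\hat u\in\calB$ with
\begin{equation}\label{eq:lowdim}
\E\tilde F(\hat u)-\min_\calB\tilde F\lesssim Lr\Big(\frac1{\sqrt n}+\frac m{n\varepsilon}\Big),
\end{equation}
and to return $\hat w=S\hat u$. We use the localization method of \citet{FKT20} with pure noise, as in \citet{ALD21}, and include its short analysis.

Let $I=\lfloor\log_2n\rfloor$. For $1\le i\le I$, take disjoint batches of sizes $n_i=\lfloor n2^{-i}\rfloor$, and let $\hat F_i$ be the average of $\tilde f$ over batch $i$. Set
\[
\nu=\frac Lr\Big(\frac1{\sqrt n}+\frac m{n\varepsilon}\Big),\qquad\nu_i=8^i\nu,\qquad\Delta_i=\frac{2L}{\nu_in_i}\le\frac{4L}{4^i\nu n}.
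\]
Starting from $u_0=0$, compute
\[
\bar u_i=\argmin_{u\in\calB}\Big\{\hat F_i(u)+\frac{\nu_i}2\|u-u_{i-1}\|^2\Big\},\qquad u_i=\operatorname{Proj}_\calB(\bar u_i+\omega_i).
\]
Here $\omega_i$ has density proportional to $e^{-\varepsilon\|\omega\|/\Delta_i}$. The output is $\hat u=u_I$.

Given $u_{i-1}$, strong convexity shows that replacing one record of batch $i$ moves $\bar u_i$ by at most $\Delta_i$. So each phase is $(\varepsilon,0)$-DP. The batches are disjoint, so the whole algorithm is too.

Exchanging a record with an independent copy gives $\E[\tilde F(\bar u_i)-\hat F_i(\bar u_i)]\le L\Delta_i$. Let $\bar u_0$ minimize $\tilde F$ on $\calB$. Since $\bar u_{i-1}$ is feasible in phase $i$ and independent of batch $i$,
\[
\E\tilde F(\bar u_i)\le\E\tilde F(\bar u_{i-1})+\frac{\nu_i}2\E\|\bar u_{i-1}-u_{i-1}\|^2+L\Delta_i.
\]
We have $\|\bar u_0-u_0\|\le r$, and $\|\bar u_i-u_i\|\le\|\omega_i\|$ for $i\ge1$. The norm $\|\omega_i\|$ has a Gamma law with mean $m\Delta_i/\varepsilon$ and second moment at most $2m^2\Delta_i^2/\varepsilon^2$. Summing over $i$ and adding $L\,\E\|\omega_I\|$ gives
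\[
\E\tilde F(\hat u)-\min_\calB\tilde F\le4\nu r^2+\frac{128L^2m^2}{\nu n^2\varepsilon^2}+\frac{4L^2}{3\nu n}+\frac{16L^2m}{\nu n^3\varepsilon}.
\]
By the choice of $\nu$, this implies \eqref{eq:lowdim}.
\end{proof}

\section{Proofs of the Minimax Results in Section \ref{sec:minimax}}

\subsection{Preliminaries}

\begin{lem}\label{lem:chi}
Let $P=(1-\alpha)P_0+\alpha P_1$. For a locally $\varepsilon$-private protocol, let $\Lambda$ be the likelihood ratio of the transcript under $P$ against $P_0$. Then $\E_{P_0}\Lambda^2\le e^{4n\alpha^2\varepsilon^2}$.
\end{lem}

\begin{proof}
Given the past, the likelihood ratio of the next message under $P_1$ against $P_0$ lies in $[e^{-\varepsilon},e^\varepsilon]$. So its ratio under $P$ against $P_0$ is within $\alpha(e^\varepsilon-1)\le2\alpha\varepsilon$ of one. This ratio has conditional mean one, so its conditional second moment is at most $1+4\alpha^2\varepsilon^2$. Multiply over the $n$ messages.
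\end{proof}

\begin{lem}\label{lem:twopoint}
In both models of Theorem \ref{thm:minimax}, $\Risk\gtrsim GR/\sqrt n$ and $\Risk\gtrsim GR\min\{1,\Psi(1)\}$.
\end{lem}

\begin{proof}
Let $f(w,z)=-Gz\langle e,w\rangle$ for a fixed unit vector $e$ and $z\in\{-1,1\}$. Its Hessian is zero. Let $P_0$ be uniform, and let $P_\pm$ be the mixture that draws from $P_0$ with probability $1-\alpha$ and equals $\pm1$ otherwise. The two excess risks are $G\alpha(R\mp\langle e,w\rangle)_+$, and their sum is at least $2G\alpha R$. If the two output laws are within $1/2$ in total variation, it follows that $\Risk\ge G\alpha R/2$.

For $\alpha=1/(4\sqrt n)$, the likelihood ratio of $P_\pm^n$ against $P_0^n$ has second moment $(1+\alpha^2)^n\le e^{1/16}$. The total variation is then at most $\sqrt{e^{1/16}-1}<1/2$.

Now take $\alpha=\frac18\min\{1,\Psi(1)\}$. In the local model, Lemma \ref{lem:chi} gives the same bound. In the central model, changing one record changes the output law by at most $2\varepsilon+\delta$ in total variation. The two samples can be coupled to differ in $n\alpha$ records on average, and $n\alpha(2\varepsilon+\delta)\le1/2$.
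\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
An admissible law satisfies Assumption \ref{aspt:tail} with $(k,\tau_k)$ whenever $\tau_k<\infty$. The output $0$ has excess risk at most $GR$. The upper bounds thus follow from Theorems \ref{thm:approx} and \ref{thm:local} and Corollary \ref{cor:pure}.

For the lower bounds, set
\[
\rho=\min\Big\{1,\ \min_{k\ge1}\Big[\Psi(k)+\frac{R\tau_k}{Gk}\Big]\Big\}.
\]
By Lemma \ref{lem:twopoint}, it suffices to show $\Risk\gtrsim GR\rho$. Below, $c\le1/2$ is a small universal constant, and $d_0,n_0$ are large universal constants.

\textbf{Step 1:} choice of scale. Define
\[
\alpha=c\rho,\qquad\lambda=\frac{\alpha G}{36R},\qquad Q=\diag\big(\min\{1,a_j/\lambda\}\big),\qquad d=\tr Q.
\]
Let $k=\max\{1,\lceil d\rceil\}$. At most $d$ of the $a_j$ are as large as $\lambda$, so $\tau_k\le\lambda d\le\lambda k$. Hence $\rho\le\Psi(k)+\alpha/36$, and $\rho\le2\Psi(k)$.

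The function $\Psi$, extended to positive reals by \eqref{eq:price}, is increasing and satisfies $\Psi(tx)\le t\Psi(x)$ for $t\ge1$. If $d<d_0$, then $\rho\lesssim\min\{1,\Psi(1)\}$. If $n<n_0$, then $\rho\lesssim n^{-1/2}$. Lemma \ref{lem:twopoint} covers both cases. So assume $d\ge d_0$ and $n\ge n_0$. Then $k\le2d$, and
\begin{equation}\label{eq:alpha}
\alpha\le c,\qquad\alpha\le4c\Psi(d).
\end{equation}

\textbf{Step 2:} the hard instances. Let $b=G/(2\lambda)$. For $\|z\|\le G/2$, define
\[
f(w,z)=-\langle z,w\rangle+\chi(\|Q^{1/2}w\|),\qquad\chi(t)=\frac G2\big(\sqrt{b^2+t^2}-b\big).
\]
This loss is smooth and convex. It is $G$-Lipschitz because $Q\preceq I$, and its Hessian is at most $\lambda Q\preceq\diag(a_j)$. Thus every law is admissible. We have $\chi(t)\le\lambda t^2/2$. Since $R\le b$, we also have $\chi(R)\ge\lambda R^2/3$. As $\chi(t)/t$ is increasing,
\begin{equation}\label{eq:chi}
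\lambda R^2+\chi(t)\ge\lambda Rt/3\qquad\text{for all }t\ge0.
\end{equation}

Let $N$ be an integer with $1\le N\le\sqrt d$, to be chosen later. Draw independent $\theta,e_1,\ldots,e_N\sim\mathcal N(0,I_p)$, and put $v_i=\theta+e_i$ and $\bar v=\frac1N\sum_iv_i$. Let
\[
\zeta_i=\frac G{6\sqrt d}\,Q^{1/2}v_i\,\mathbf 1\{\|Q^{1/2}v_i\|\le3\sqrt d\}.
\]
The random law $P$ gives mass $\alpha/N$ to each $\zeta_i$ and mass $1-\alpha$ to the origin.

Let $\mathcal G$ be the event that $\|Q^{1/2}v_i\|\le3\sqrt d$ for all $i$ and $\|Q^{1/2}\bar v\|\ge\sqrt d/2$. For a standard Gaussian $\xi$, the variable $\|Q^{1/2}\xi\|^2$ has mean $d$ and variance at most $2d$. Chebyshev's inequality gives $\Prob(\mathcal G^c)\le(N+4)/d\le1/4$.

\textbf{Step 3:} accuracy forces correlation. Let $\hat w$ be the output of a private algorithm, and let $t=\|Q^{1/2}\hat w\|$. Put $x=Q^{1/2}\hat w/t$, or a fixed unit vector if $t=0$. On $\mathcal G$, the mean of $P$ is
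\[
\bar z=\frac{\alpha G}{6\sqrt d}Q^{1/2}\bar v,\qquad\|\bar z\|\ge\frac{\alpha G}{12}=3\lambda R.
\]
Evaluating $F$ at $R\bar z/\|\bar z\|$ shows that $F(w^*)\le-2\lambda R^2$. If moreover $\calE(\hat w)\le\lambda R^2$, then $\langle\bar z,\hat w\rangle\ge\lambda R^2+\chi(t)$. This forces $t>0$, and \eqref{eq:chi} yields
\begin{equation}\label{eq:corr}
\langle\bar v,x\rangle\ge\sqrt d/18.
\end{equation}
We will show that \eqref{eq:corr} has probability at most $1/4$. Then $\calE(\hat w)>\lambda R^2$ with probability at least $1/2$. So some realization of $P$ has expected excess risk at least $\lambda R^2/2=cGR\rho/72$, as required.

\textbf{Step 4:} the local model. Take $N=1$. If all records were zero, $x$ would be independent of $\bar v\sim\mathcal N(0,2I_p)$, and \eqref{eq:corr} would have probability at most $e^{-d/1296}$. Apply Lemma \ref{lem:chi} conditionally on $\bar v$. By the Cauchy--Schwarz inequality and \eqref{eq:alpha}, the actual probability is at most
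\[
\exp\big(2n\alpha^2\varepsilon^2-d/2592\big)\le\exp\big(32c^2d-d/2592\big)\le1/4.
\]

\textbf{Step 5:} the central model. Set
\[
\ell=\min\Big\{\log\frac1\delta,\ \frac d{200^2}\Big\},\qquad N=\min\Big\{n,\ \Big\lfloor\frac{\sqrt{d/\ell}}{200}\Big\rfloor\Big\},\qquad K=\frac\ell{4\varepsilon}.
\]
Then $\ell\ge1$ and $1\le N\le\sqrt d$. If $\ell=\log(1/\delta)$, then $Ne^{-\ell}\le1/n$. Otherwise $N=1$ and $Ne^{-\ell}\le e^{-d_0/200^2}$. In both cases we may assume $Ne^{-\ell}\le0.05$.

Generate the sample from independent labels in $\{0,\ldots,N\}$, where label $i\ge1$ selects $\zeta_i$ and label $0$ selects the origin. The labels are independent of the Gaussian vectors. The number $K_i$ of labels equal to $i\ge1$ is binomial with mean $n\alpha/N$.

If $N=n$, then $\E K_i/K\le4c$. Otherwise $N\ge\sqrt{d/\ell}/400$. Since $\Psi(d)\le200\sqrt{d\ell}/(n\varepsilon)$, inequality \eqref{eq:alpha} then gives
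\[
\frac{\E K_i}K\le\frac{1600\,n\alpha\varepsilon}{\sqrt{d\ell}}\le1600\cdot800\,c.
\]
For small $c$, both bounds are at most $e^{-5}$. The Chernoff bound gives
\begin{equation}\label{eq:counts}
\Prob(K_i>K)\le(e\,\E K_i/K)^K\le e^{-4K}\le e^{-\ell}.
\end{equation}

Condition on labels with $\max_{i\ge1}K_i\le K$. Let $x^{(i)}$ be the unit vector obtained by running the algorithm with the records labeled $i$ replaced by zero. It is independent of $e_i$, so $\Prob(\langle e_i,x^{(i)}\rangle>2\sqrt\ell)\le e^{-2\ell}$. Apply the definition of privacy $K_i$ times with the Gaussian vectors fixed, and then average over them. This gives
\[
\Prob\big(\langle e_i,x\rangle>2\sqrt\ell\mid\text{labels}\big)\le e^{K_i\varepsilon}(e^{-2\ell}+K_i\delta)\le e^{-\ell}+K_i\delta^{3/4}.
\]
Sum over $i$, and use $\sum_iK_i\le n$, $\delta\le n^{-2}$ and \eqref{eq:counts}:
\begin{equation}\label{eq:scores}
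\Prob\Big(\max_i\langle e_i,x\rangle>2\sqrt\ell\Big)\le2Ne^{-\ell}+n^{-1/2}\le0.2.
\end{equation}

Finally, let $\omega=\theta-\sum_ie_i\sim\mathcal N(0,(N+1)I_p)$. It is uncorrelated with every $v_i$, hence independent of $(v_1,\ldots,v_N)$ and of $x$. So $\langle\omega,x\rangle\le3\sqrt{N+1}$ except with probability $e^{-9/2}<0.02$. We have the identity $\bar v=\omega+(1+1/N)\sum_ie_i$. With \eqref{eq:scores}, it shows that with probability at least $3/4$,
\[
\langle\bar v,x\rangle\le3\sqrt{N+1}+2(N+1)\sqrt\ell\le9N\sqrt\ell\le\frac{9\sqrt d}{200}<\frac{\sqrt d}{18}.
\]
So \eqref{eq:corr} has probability at most $1/4$.
\end{proof}

\begin{rem}
Steps 2--5 also work with $Q=\diag(\mathbf 1\{a_j\ge\lambda\})$, provided that $d=\tr Q\ge d_0$ satisfies \eqref{eq:alpha}. Since $\|\bar z\|\le\alpha G/2$, the risk then has a global minimizer of norm at most $\alpha b/\sqrt{1-\alpha^2}\le21R$. For polynomial decay with $\gamma>1$, this choice changes $d$ by a constant factor. So assuming a bounded global minimizer does not improve the exponents of the privacy terms in Proposition \ref{prop:rates} claim 1).
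\end{rem}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
If a tail is summable, then $k^{-1}\sum_{j>k}a_j\to0$. In Theorem \ref{thm:minimax}, let $n\to\infty$ for fixed $k$, and then let $k\to\infty$. If no tail is summable, fix $n$. Only finitely many $k$ satisfy $\Psi(k)\le1$, and for each of them $\tau_k\to\infty$ as $p\to\infty$. Hence $\mathcal R=GR$ for large $p$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rates}]
Claim 1). We have $\tau_k/k\le k^{-\gamma}/(\gamma-1)$ for all $k$, and $\tau_k/k\ge(2k)^{-\gamma}$ for $k\le p/2$. Values $k>p/2\ge n^2$ have $\Psi(k)\ge1$ and do not affect \eqref{eq:rate}. For $0<A\le1$ and $q\in\{1/2,1\}$,
\[
\min_{k\ge1}(Ak^q+k^{-\gamma})\asymp A^{\gamma/(\gamma+q)}.
\]
Apply this to each expression in \eqref{eq:price}. An expression with $A>1$ does not affect the minimum.

Claim 2). For the upper bounds, use Assumption \ref{aspt:tail} with $\tau=1$ and optimize over $k$ as above. For the lower bounds, take $a_j=1/p$, so that $\tau_k\ge1/2$ for $k\le p/2$.

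Claim 3). In the central model, take $k=\lceil\log n\rceil$. In the local model, put $T=n\varepsilon^2\ge1$ and take $k=\lceil\log(eT)\rceil$. Conversely, if $k\le\frac14\log T$, then $\tau_k/k\ge e^{-k-1}/k\gtrsim\sqrt{\log(eT)/T}$. For larger $k$, the term $\Psi(k)$ is at least of this order.
\end{proof}

\section{Proofs of the Results for Statistical Models in Section \ref{sec:models}}

\begin{proof}[Proof of Proposition \ref{prop:glm}]
Let $\bar l_x(t)=\E[l(t,y)-l(0,y)\mid x]$. By dominated convergence, $F$ is twice continuously differentiable and $\nabla^2F(w)=\E[\bar l_x''(x^Tw)xx^T]\preceq\beta\Sigma$. Eigenvalues are monotone in this order. The logistic loss has second derivative at most $1/4$. For the quantile loss at level $q$, we have $\bar l_x'(t)=\Prob(y\le t\mid x)-q$, so $\bar l_x''$ is the conditional density.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:softmax}]
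Let $Y'$ have probabilities proportional to $e^{\langle w,\phi(x,\cdot)\rangle}$. The gradient of the loss is $\E\phi(x,Y')-\phi(x,y)$, of norm at most $2$. Its Hessian is the covariance of $\phi(x,Y')$, of trace at most $1$. Averaging over $P$ proves the first statement.

For the second, let $\mathcal Y=\{1,\ldots,p\}$, and let $\phi(x,y)$ be the $y$-th coordinate vector. For each $i$ there is a $w$ with $\Prob(Y'=i)=1/2$. At that point, the $i$-th diagonal entry of $\nabla^2F(w)$ is $1/4$. Hence $A_{ii}\ge1/4$ for every $i$.
\end{proof}

\end{document}
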